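# Brownian SYK and spin clusters: a square-root regime for the $k$-design time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a power of $\log n$, the time at which the Brownian SYK model on $n$ Majorana fermions becomes an approximate unitary $k$-design in diamond norm, for all $k\le n^{2q-3}$. The interaction order $q$ is a fixed multiple of four, the evolution is restricted to one parity sector, and each fermion relaxes at a rate of order one. If $D\asymp n^{q-1}$ is the number of couplings per fermion, the design time at constant error is $1+\sqrt{k/D}$, up to these logarithms. The same law holds for all-to-all $q$-body Brownian spin models with fixed even $q$ and $k\le n^{2q-2}$. Between $k\approx D$ and these upper limits, the design order therefore grows quadratically in time, whereas frame potential estimates and discrete circuits both suggest linear growth. The lower bound comes from the Lorentzian tail of the two-point function. The upper bound comes from a commutator inequality for the entropy production of $k$ replicas. As an application, we bound the circuit complexity from below by a quadratic function of time over the corresponding window.

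## 1 Introduction

**Motivation.** Tang [1] solved the low-lying replica spectrum of the Brownian Gaussian Unitary Ensemble (BGUE). From the frame potential he obtained a design time linear in $k$, in agreement with the Brownian Sachdev–Ye–Kitaev (SYK) model. For that model and for Brownian spins, Jian, Bentsen and Swingle [2] had argued that a time of order $kn$ suffices, and they regarded the dependence on $k$ as essentially optimal. Guo, Sasieta and Swingle [3] found a linear law, in a stronger norm, for every degree of locality.

The case for optimality comes from circuits. A $k$-design needs $\Omega(nk/\log(nk))$ two-qubit gates [5]. All-to-all random circuits reach a relative-error design after $\Theta(n(k+\log n))$ gates [6].

A Brownian Hamiltonian, however, has many couplings per site, and each of them fluctuates at all frequencies. As $k$ grows, $k$ replicas resolve more of these frequencies. We show that this changes the exponent of $k$.

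**Model Considered.** We treat two models, with $q$ fixed and $n$ large.

* *Fermions.* Here $n$ is even and $q$ is a positive multiple of $4$. The Majoranas satisfy $\{\gamma_i,\gamma_j\}=2\delta_{ij}$. A *string* of even degree $d$ is a Hermitian product $\Gamma=\pm i^{d/2}\gamma_{i_1}\cdots\gamma_{i_d}$ of distinct Majoranas. The Hilbert space $\mathcal H$ is one parity sector, of dimension $N=2^{n/2-1}$. We set $k_{\max}=n^{2q-3}$.
* *Spins.* Here $q\ge2$ is even and $\mathcal H$ consists of $n$ qubits, so $N=2^n$. A string is a Pauli string, and its degree is its weight. We set $k_{\max}=n^{2q-2}$.

Strings are counted up to sign. Let $K$ be the number of strings of degree $q$, and let $D=K/n\asymp n^{q-1}$. With independent standard Brownian motions $W_\Gamma$, the Hamiltonian and the Stratonovich evolution are

$$H(t)=D^{-1/2}\sum_{|\Gamma|=q}\dot W_\Gamma(t)\,\Gamma,\qquad dU_t=iD^{-1/2}\sum_{|\Gamma|=q}\Gamma U_t\circ dW_\Gamma,\qquad U_0=1 .$$

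Each site then relaxes at a rate of order one, as in [2]. Write $J_\Gamma=\sum_{a=1}^k\Gamma^{(a)}$ for the sum over replicas. The averaged channel $\Phi_t(\rho)=\mathbb E[U_t^{\otimes k}\rho\,U_t^{\dagger\otimes k}]$ equals $e^{t\mathcal L_k}\rho$, where

$$\mathcal L_k\rho=-\frac1{2D}\sum_{|\Gamma|=q}[J_\Gamma,[J_\Gamma,\rho]]. \tag{1.1}$$

We use the diamond-norm notion of design, as in [1, 2]:

$$t_k(\varepsilon)=\inf\{t:\|\Phi_t-\Phi_{\rm Haar}\|_\diamond\le\varepsilon\}.$$

**Summary of Results.**

**Theorem 1.** *For either model there are $c>0$ and $n_0$, depending only on $q$, such that the following hold for $n\ge n_0$ and $0<\varepsilon\le1/2$.*

*(a) For $1\le k\le N$,*
$$t_k(\varepsilon)\ \ge\ c\,\Big(\sqrt{k/D}+\log(1/\varepsilon)\Big).$$

*(b) For $1\le k\le k_{\max}$,*
$$t_k(\varepsilon)\ \le\ (\log n)^{44}\,\Big(1+\sqrt{k/D}\Big)\log(1/\varepsilon).$$

*Part (b) also holds if any continuous deterministic Hamiltonian $H_0(t)$ on $\mathcal H$ is added to $H(t)$.*

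We have not optimized the power of the logarithm. For quartic SYK, the design time is $\sqrt{k/n^3}$ up to logarithms throughout $n^3\le k\le n^5$. In particular an $n^5$-design forms in time about $n$, where the linear estimate gives $n^6$.

The square root has a simple origin. A Fourier mode of one coupling, at frequency $\omega\gg1$, disturbs one replica with probability about $1/(D\omega^2)$. So $k$ replicas register the modes up to $\omega\sim\sqrt{k/D}$, and they gain entropy at rate at most about $K\sqrt{k/D}$. A design needs entropy of order $kn$. Section 2 makes this into a proof of (a).

Part (b) says that this entropy is really produced, and that none of it is missing at the end. Section 3 bounds the missing entropy by the sensitivity of the state to strings of polylogarithmic degree. Section 4 compares those strings with the ones in $H(t)$, at a cost $1+\sqrt{k/D}$. Section 5 treats spins and derives the complexity bound.

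**Earlier work.** Onorati et al. [4] proved polynomial design times for local stochastic spin Hamiltonians. Spectral gap methods, including the sharp circuit gaps of [7], lose a factor of order $kn$ when they are converted to diamond norm. Theorem 1 does not conflict with the calculations of [1–3]. These give sufficient times, or concern the trace norm of the moment superoperator.

We borrow several ideas.

* Relative entropy decay was applied to designs by LaRacuente [8], building on [9].
* Restricting to replicas with distinct labels comes from [10, 11], and the approximate Haar twirl is used as in [12].
* Controlling a commutator by its two factors is the idea behind Hörmander's estimates [13].
* Deducing complexity from designs follows [14].

## 2 Lower bound: entropy from the two-point function

In sections 2–4 we treat fermions. We write $L=\log n$ and $y=k/D$. The letter $C$ denotes constants that depend only on $q$.

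**Two-point function.** A string of degree $d$ anticommutes with at most $dqK/n$ strings of degree $q$. By (1.1),

$$\mathcal L_1\Gamma=-\lambda_{d}\Gamma,\qquad 0\le\lambda_d\le2qd. \tag{2.1}$$

**Entropy of $k$ replicas.** Let $\Omega\in\mathcal H\otimes\mathcal H$ be maximally entangled. Put $\psi=(U_t\otimes1)\Omega$ and $\Psi=\psi^{\otimes k}$.

**Lemma 2.** *The state $\rho=\mathbb E|\Psi\rangle\langle\Psi|$ satisfies*
$$S(\rho)\le K\big(1+\log(1+yt)+4qt\sqrt y\big).$$

*Proof.* Take the orthonormal basis $\phi_0=t^{-1/2}$, $\phi_j(s)=\sqrt{2/t}\cos(\pi js/t)$ of $L^2[0,t]$. The modes $\int\phi_j\,dW_\Gamma$ are independent standard Gaussians. Expand $\Psi$ in their orthonormal Hermite polynomials, with vector coefficients $\Psi_\alpha$. Then $\rho=\sum_\alpha|\Psi_\alpha\rangle\langle\Psi_\alpha|$. So $S(\rho)$ is at most the Shannon entropy of the distribution $\|\Psi_\alpha\|^2$ on multi-indices.

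A nonnegative integer variable of mean $\nu$ has entropy at most $b(\nu)=\log(1+\nu)+\nu\log(1+1/\nu)$. By subadditivity,

$$S(\rho)\le\sum_{\Gamma,j}b(\nu_{\Gamma,j}),\qquad \nu_{\Gamma,j}=\sum_\alpha\alpha_{\Gamma,j}\|\Psi_\alpha\|^2=\mathbb E\|\partial_{\Gamma,j}\Psi\|^2,$$

where $\partial_{\Gamma,j}$ is the derivative with respect to the mode. The standard formula for the Malliavin derivative of a linear equation [15] gives

$$\partial_{\Gamma,j}U_t=iD^{-1/2}U_t\int_0^t\phi_j(s)\,U_s^\dagger\Gamma U_s\,ds.$$

The integral is traceless, so $\langle\psi,\partial_{\Gamma,j}\psi\rangle=0$. Hence $\|\partial_{\Gamma,j}\Psi\|^2=k\|\partial_{\Gamma,j}\psi\|^2$. By (2.1) and the independence of increments,

$$\nu_{\Gamma,j}=y\iint\phi_j(s)\phi_j(s')\,e^{-\lambda_q|s-s'|}\,ds\,ds'.$$

For $j=0$ this is at most $yt$, which contributes at most $1+\log(1+yt)$.

For $j\ge1$, the primitive of $\phi_j$ vanishes at both endpoints and has squared norm $t^2/(\pi j)^2$. The kernel has Fourier transform $2\lambda_q/(\lambda_q^2+\omega^2)\le4q^2/\omega^2$. By Plancherel, $\nu_{\Gamma,j}\le x^2/j^2$ with $x=2qt\sqrt y/\pi$. Since $b$ is increasing,

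$$\sum_{j\ge1}b(x^2/j^2)\le\int_0^\infty b(x^2/u^2)\,du=2\pi x=4qt\sqrt y.\qquad\square$$

**Proof of Theorem 1(a).** Suppose $\|\Phi_t-\Phi_{\rm Haar}\|_\diamond\le\varepsilon\le1/2$. Give one replica an eigenstate of a degree-two string and measure that string afterwards. By (2.1), $e^{-4qt}\le\varepsilon$, so $t\ge\log(1/\varepsilon)/(4q)$.

For Haar unitaries, the state in Lemma 2 has purity $k!/N^{2k}\le N^{-k}$. Its entropy is therefore at least $k\log N$. By the Fannes–Audenaert inequality [16] at trace distance $1/4$,

$$S(\rho)\ge\tfrac12k\log N-\log2\ge kn/8 .$$

Lemma 2 now gives $y/8\le1+\log(1+yt)+4qt\sqrt y$. If $t\le\sqrt y/(64q)$, this forces $y\le y_0$ for an absolute constant $y_0$. So $t>\sqrt y/(64q)$ when $y>y_0$. For $y\le y_0$ the first bound already suffices. $\square$

## 3 Entropy decay and labelled replicas

In this section we set up the entropy method and apply it to a small number of replicas. States live on $\mathcal H^{\otimes k}\otimes\mathcal R$, where the reference $\mathcal R$ has dimension $N^k$. All entropies are then at most $2kn$. We assume $k\le N/2$.

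### 3.1 Deficit and energy

**Twirls.** For a closed group $G$ of unitaries on $\mathcal H$, let $T_G$ be the average of conjugation by $g^{\otimes k}$. Put $\chi_G(\rho)=S(T_G\rho)-S(\rho)$. For every $G$-invariant state $\sigma$, the relative entropy satisfies

$$S(\rho\|\sigma)=\chi_G(\rho)+S(T_G\rho\|\sigma).$$

So $\chi_G(\rho)=S(\rho\|T_G\rho)$ is the minimum of $S(\rho\|\sigma)$ over invariant $\sigma$. It is convex in $\rho$ and increasing in $G$. Iterating the identity and using data processing gives

$$S(\rho\|T_{G_1}\cdots T_{G_r}\rho)\le\sum_{i}\chi_{G_i}(\rho). \tag{3.1}$$

For the full unitary group we write $\chi(\rho)$ and call it the *deficit*. Pinsker's inequality gives $\|\rho-\Phi_{\rm Haar}\rho\|_1^2\le2\chi(\rho)$.

**The Haar twirl.** Let $\pi$ run over permutations of the replicas, and let ${\rm tr}_{\rm s}$ be the trace over $\mathcal H^{\otimes k}$. By Schur–Weyl duality, $\Phi_{\rm Haar}Y=\sum_\pi\pi\otimes Y_\pi$ for some operators $Y_\pi$ on $\mathcal R$. Also ${\rm tr}_{\rm s}(\pi^\dagger Y)$ is unchanged by the twirl. Hence

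$$\widetilde TY:=N^{-k}\sum_\pi\pi\otimes{\rm tr}_{\rm s}(\pi^\dagger Y)=\mathcal N\,\Phi_{\rm Haar}Y,\qquad \mathcal N=\sum_\pi N^{{\rm cycles}(\pi)-k}\pi. \tag{3.2}$$

The element $\mathcal N$ is central in the group algebra. Its eigenvalue on a Young diagram is $\prod_{(i,j)}(1+(j-i)/N)$ [17], which lies in $[e^{-k^2/N},e^{k^2/N}]$.

**Energy.** For an operator $f$, define

$$\mathcal E^f(\Gamma)=\|[J_\Gamma,f]\|_2^2\le4k^2\|f\|_2^2 .$$

For a state $\rho$ we take $f=\sqrt\rho$ and drop the superscript. We write $\mathcal E_d$ for the average of $\mathcal E(\Gamma)$ over strings of degree $d$.

A *random relabelling* is a uniformly random permutation of the Majoranas. It preserves algebraic relations, and it sends each string to a uniform string of the same degree.

**Lemma 3.** *Let $\rho_t=\Phi_t\rho_0$, with $\rho_0$ of full rank. If $\chi(\rho_t)\le\tau n\,\mathcal E_q(\rho_t)+\eta$ for all $t\ge t_0$, then*
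$$\chi(\rho_t)\le\eta+2kn\,e^{-2(t-t_0)/\tau}\qquad(t\ge t_0).$$

*Proof.* The state $\rho_t$ has full rank, and $\Phi_{\rm Haar}\rho_t$ is constant. In an eigenbasis of $\rho_t$, with eigenvalues $p_u$,

$$-\frac{d\chi}{dt}=\frac{dS}{dt}=\frac1{2D}\sum_{\Gamma,u,v}|(J_\Gamma)_{uv}|^2(p_u-p_v)\log\frac{p_u}{p_v}\ \ge\ 2n\,\mathcal E_q .$$

Here we used $(p-p')\log(p/p')\ge4(\sqrt p-\sqrt{p'})^2$. The claim follows from Grönwall's inequality. $\square$

An additional Hamiltonian $H_0(t)$ changes neither $dS/dt$ nor $\Phi_{\rm Haar}\rho_t$. So Lemma 3 holds for it too.

### 3.2 Labelling the replicas

All replicas feel the same noise. If they carry distinct labels, however, operations controlled by the labels randomize them independently.

**Tag registers.** Let $w$ be odd, with $3\le w\le n/8$. Choose $w$ disjoint triples $(a_j,b_j,c_j)$ of Majoranas, and put

$$Z_j=i\gamma_{a_j}\gamma_{b_j},\qquad X_j=i\gamma_{b_j}\gamma_{c_j}.$$

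These are the Pauli operators of $w$ qubits. Let $\mathcal Z$ be the group of products of an even number of the $Z_j$. Its $2^{w-1}$ joint eigenprojectors $\Pi_x$ define the *tag* $x$.

Let $\mathcal M$ consist of $Z_1$, the product $X_1\cdots X_w$, and the bilinears in consecutive Majoranas among those other than the $a_j,b_j$. Then $|\mathcal M|\le n$, and every member commutes with $\mathcal Z$. We need two properties.

1. The operators $\Pi_x\Gamma$, $\Gamma\in\mathcal M$, act irreducibly on $\Pi_x\mathcal H$.
2. For $Z\in\mathcal Z$ and $\Gamma\in\mathcal M$, the degree of $Z\Gamma$ is at most $2w$ and is $2$ modulo $4$. For fixed $\Gamma$ and $d_*\le C$, it is less than $d_*$ for at most a fraction $Cw^{d_*}2^{-w}$ of the $Z$.

To see the first, note that a string commuting with $\mathcal Z$ either commutes with every $Z_j$ or anticommutes with every $Z_j$. Multiplying by $X_1\cdots X_w$ reduces to the first case. Multiplying by $Z_1$ and by $\mathcal Z$ then removes all the $a_j,b_j$. What remains is a product of the bilinears. So $\mathcal M$ and $\mathcal Z$ generate the commutant of $\mathcal Z$. The second property follows by counting factors.

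We use two registers on disjoint Majoranas, and mark the second with primes. Let $\delta$ be the probability, in the state $\rho$ and after a random relabelling, that some two replicas have the same tag in one of the registers.

**Lemma 4.** *For $d_*\in\{0,16q+1\}$ and every state $\rho$,*

$$\chi(\rho)\le Cnw\Big(\max_{\substack{d_*\le d\le2w\\ d\equiv2\ (4)}}\mathcal E_d+k^2\delta+k^2w^{d_*}2^{-w}\Big).$$

*Proof.* **Step 1: one register.** For $\Gamma\in\mathcal M$, let

$$G_\Gamma=\Big\{\sum_x\Pi_x(i\Gamma)^{n_x}:n_x\in\mathbb Z_4\Big\},$$

and let $G$ be the group that these generate. Each $G_\Gamma$ is normal in $G$, because strings commute or anticommute. So $T_G=\prod_\Gamma T_{G_\Gamma}$. We claim that for every state of the form $ff^\dagger$,

$$\chi_G(ff^\dagger)\le\sum_{\Gamma\in\mathcal M}\Big(2w\,\mathbb E_{Z\in\mathcal Z}\,\mathcal E^f(Z\Gamma)+2^{1-w}\Big). \tag{3.3}$$

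By (3.1), it is enough to bound each $\chi_{G_\Gamma}$. We enlarge $G_\Gamma$ to the torus generated by the commuting operators $\Pi_x\Gamma$.

The maps $[J_{\Pi_x\Gamma},\cdot\,]$ commute and have integer eigenvalues. Decompose $f=\sum_\mu f_\mu$ according to their joint eigenvalue $\mu=(\mu_x)$. Parseval's identity on $\mathcal Z$ gives

$$\sum_\mu|\mu|^2\|f_\mu\|_2^2=\mathbb E_Z\,\mathcal E^f(Z\Gamma).$$

The quantity $\chi$ for the torus is the Holevo information of the rotated states. The vectors $g^{\otimes k}fg^{\dagger\otimes k}$ purify these states. So it is at most the entropy of the average of these pure states, which is the Shannon entropy of $\|f_\mu\|_2^2$. By the Gibbs inequality, that entropy is at most

$$2w\sum_\mu|\mu|^2\|f_\mu\|_2^2+2^{w-1}\log\sum_{j\in\mathbb Z}e^{-2wj^2}.$$

The last term is at most $2^{1-w}$, which proves (3.3).

**Step 2: two registers.** Let $P_1$ and $P_2$ project onto pairwise distinct tags in the two registers, and put $P=P_1P_2$. These projectors commute with each other and with replica permutations. We claim that a state $\rho'$ supported on $P$ satisfies

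$$\chi(\rho')\le\chi_G(\rho')+\chi_{G'}(\rho')+k^2/N. \tag{3.4}$$

The group $G$ is a direct product over tags. Each factor acts irreducibly on its space $\Pi_x\mathcal H$ and contains $-1$. For a tuple $\mathbf x$ of distinct tags, the range of $\Pi_{\mathbf x}=\bigotimes_a\Pi_{x_a}$ is therefore irreducible. The signs distinguish it from the range belonging to any tuple that is not a rearrangement of $\mathbf x$.

It follows that $P_1$ commutes with the commutant of $G^{\otimes k}$. It also follows that the operators $\pi\Pi_{\mathbf x}$ are an orthogonal basis of the part of this commutant on $P_1$. Thus

$$P_1T_GY=\sum_{\mathbf x\ \rm distinct}\ \sum_\pi\frac{\pi\Pi_{\mathbf x}}{{\rm tr}\,\Pi_{\mathbf x}}\otimes{\rm tr}_{\rm s}(\Pi_{\mathbf x}\pi^\dagger Y).$$

The same formula holds for $G'$, and $T_{G'}\rho'=P_2T_{G'}\rho'$. For distinct $\mathbf x$ we have

$${\rm tr}(\Pi_{\mathbf x}\pi^\dagger\pi'\,\Pi'_{\mathbf x'})=\delta_{\pi\pi'}\,N^{-k}\,{\rm tr}\,\Pi_{\mathbf x}\ {\rm tr}\,\Pi'_{\mathbf x'} .$$

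Composing the two formulas gives $P_1T_GT_{G'}\rho'=P_1\widetilde T\rho'$. Both $T_GT_{G'}\rho'$ and $\widetilde T\rho'$ commute with $P_1$, and $\rho'$ is supported on $P_1$. By (3.2),

$$S(\rho'\|T_GT_{G'}\rho')=S(\rho'\|\widetilde T\rho')\ge\chi(\rho')-k^2/N.$$

Together with (3.1), this proves (3.4).

**Step 3: collisions.** Put $\delta_0=1-{\rm tr}\,P\rho$ and $\bar\rho=P\rho P+(1-P)\rho(1-P)$. The state $\Phi_{\rm Haar}\bar\rho$ commutes with $P$. Hence

$$\chi(\rho)\le S(\rho\|\Phi_{\rm Haar}\bar\rho)=\chi(\bar\rho)+S(\bar\rho)-S(\rho).$$

The entropy difference is at most the binary entropy of $\delta_0$, which is at most $w\delta_0+e^{-w}$. Put $f=\sqrt\rho$, $f'=Pf/\sqrt{1-\delta_0}$ and $\rho'=f'f'^\dagger$. By convexity,

$$\chi(\rho)\le(1-\delta_0)\chi(\rho')+(2kn+w)\delta_0+e^{-w}.$$

If $\delta_0=1$, the first term is absent. Since $\|f-Pf\|_2^2=\delta_0$, we also have

$$(1-\delta_0)\,\mathcal E^{f'}(\Gamma)\le2\mathcal E(\Gamma)+8k^2\delta_0 .$$

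Insert (3.4) and (3.3), and average over a random relabelling. Use property 2 above, bounding the energy by $4k^2$ for degrees below $d_*$. Since $N\ge2^w$, the lemma follows. $\square$

### 3.3 Few replicas

When $k$ is small, a crude comparison between degrees is enough.

**Lemma 5.** *For every state and every even $d$ with $2\le d\le n/2$,*
$$\mathcal E_d\le Ck^2d^2\,\mathcal E_q,\qquad \delta\le Ck^2\big(2^{-w}+k^2w^4\mathcal E_q\big).$$

*Proof.* Put $f=\sqrt\rho$ and $\|g\|_f=\|g^{\otimes k}fg^{\dagger\otimes k}-f\|_2$. This is subadditive under products. The map $[J_\Gamma,\cdot\,]$ has integer spectrum in $[-2k,2k]$. So, with $\theta$ uniform in $[0,2\pi]$ in the second inequality,

$$\|e^{i\theta\Gamma}\|_f^2\le\theta^2\mathcal E(\Gamma),\qquad \mathcal E(\Gamma)\le2k^2\,\mathbb E_\theta\|e^{i\theta\Gamma}\|_f^2 .$$

If $\Gamma'$ anticommutes with $\Gamma$, conjugation by $e^{i\pi\Gamma'/4}$ sends $\Gamma$ to $i\Gamma'\Gamma$. Take $\Gamma'$ of degree $q$. An overlap of $q/2-1$, which is odd, raises the degree by $2$. An overlap of $q-1$ lowers it by $q-2$. Starting from degree $q$, we thus reach degree $d$ in $d/2$ conjugations, by way of degree $d+q-2$.

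Hence a rotation about a string of degree $d$ is a product of $d+1$ rotations about strings of degree $q$, with angles at most $2\pi$. Cauchy–Schwarz and a random relabelling give the first bound.

Replicas $a,b$ have equal tags on the range of the projector $\Pi^{ab}=\mathbb E_{Z\in\mathcal Z}Z^{(a)}Z^{(b)}$. Let $g$ be a uniform Clifford unitary on the $w$ tag qubits. It maps each $Z\ne1$ to a uniform nonidentity Pauli string, up to sign. The average of $\Gamma\otimes\Gamma$ over these strings is $(2^w\,{\rm SWAP}-1)/(4^w-1)$. So the twirl of $\Pi^{ab}$ has norm at most $2^{2-w}$, and

$${\rm tr}\,\rho\,\Pi^{ab}=\|\Pi^{ab}f\|_2^2\le2^{3-w}+2\,\mathbb E_g\|g\|_f^2 .$$

Up to a phase, $g$ is a product of $O(w^2)$ rotations by $\pm\pi/4$ about one- and two-qubit Paulis [18]. These strings have degree $2$ or $4$. After a random relabelling, the last term is therefore at most $Cw^4\max(\mathcal E_2,\mathcal E_4)$. Apply the first bound, and sum over pairs and registers. $\square$

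Put $m=\lceil L^2\rceil$. Consider the tensor products $X$ of strings that are supported on at most $2m$ replicas and are not multiples of the identity. We call a state *generic* if $|{\rm tr}\,\rho X|\le e^{-L^4}$ for every such $X$.

**Lemma 6.** *For every $k$ and every initial state of full rank, $\rho_t$ is generic for all $t\ge L^{43}$.*

*Proof.* The marginal on a set of replicas evolves by the channel for that many replicas. So we may assume $k\le2m$. Take $w$ odd with $L^5\le w\le L^5+2$, and take $d_*=0$. Lemmas 4 and 5 give, for every state,

$$\chi\le Cnk^6w^5\,\mathcal E_q+Cnwk^42^{-w}.$$

Lemma 3 applies with $\tau\le CL^{37}$, so $\chi(\rho_t)\le e^{-L^5/2}$ for $t\ge L^{43}$.

By Pinsker's inequality, it remains to bound $\Phi_{\rm Haar}X$. We have ${\rm tr}X=0$, and $|{\rm tr}(\pi^\dagger X)|\le N^{k-1}$ for $\pi\ne1$. So (3.2) gives $\|\Phi_{\rm Haar}X\|\le2\,k!/N$, which is exponentially small in $n$. $\square$

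## 4 Approaching $k$-design for many replicas

In this section $k\le k_{\max}$. We write ${\rm negl}$ for a quantity that is $O(n^{-A})$ for every $A$, uniformly in $k$ and in the state.

### 4.1 A commutator inequality

Lemma 5 treats one commutator at a time and loses $k^2$. We now treat all commutators between two families together. They form a matrix whose norm, on generic states, behaves like that of a sum of $k$ independent random matrices. This is where the square root enters.

**Lemma 7.** *Let $\rho$ be generic. Let $d\le L^3$ be even, let $j\ge1$ be odd, and let $1\le r\le\min(d-j,8q)$. Then*

$$\mathcal E_{2(d-j)}\le\Theta\,\mathcal E_d+{\rm negl},\qquad \Theta=CL^2\Big(1+\sqrt{k/n^r}\Big).$$

*If $r=8q$, one may take $\Theta=10$.*

*Proof.* **Step 1: two families.** Put $h=\lfloor n/(4r)\rfloor$ and $\Delta=h^r$. Choose the following disjoint sets of Majoranas: a core of size $j$, two sets of size $d-j-r$, and $2r$ groups of size $h$.

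Let the strings $A_\alpha$ consist of the core, the first set, and one Majorana from each of the first $r$ groups. Define $B_\beta$ in the same way from the core, the second set and the other groups. Each family has $\Delta$ members of degree $d$. Every $A_\alpha$ anticommutes with every $B_\beta$, and the string $Q_{\alpha\beta}=-iA_\alpha B_\beta$ has degree $2(d-j)$.

Write $\hat A=[J_A,\cdot\,]$, and likewise for $B$ and $Q$. These maps are self-adjoint for the Hilbert–Schmidt inner product. For each pair $\alpha,\beta$ they satisfy

$$[\hat A,\hat B]=2i\hat Q,\qquad[\hat Q,\hat A]=2i\hat B,\qquad[\hat B,\hat Q]=2i\hat A .$$

Let $f=\sqrt\rho$. Start from

$$2i\|\hat Qf\|_2^2=\langle\hat A\hat Qf,\hat Bf\rangle-\langle\hat B\hat Qf,\hat Af\rangle$$

and move $\hat Q$ to the left in both terms. This gives the identity

$$\mathcal E(Q)=\mathcal E(A)+\mathcal E(B)+{\rm Im}\,\langle\hat Q\hat Af,\hat Bf\rangle. \tag{4.1}$$

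Form the columns $F=(\hat A_\alpha f)_\alpha$ and $F'=(\hat B_\beta f)_\beta$. Let $\mathbf Q$ be the block matrix with entry $J_{Q_{\alpha\beta}}$ in position $(\beta,\alpha)$, acting by left multiplication. Since $F_\alpha^\dagger=-F_\alpha$,

$$\sum_\alpha\hat Q_{\alpha\beta}F_\alpha=(\mathbf QF)_\beta+(\mathbf QF)_\beta^\dagger .$$

Summing (4.1) over $\alpha$ and $\beta$ therefore gives

$$\sum_{\alpha,\beta}\mathcal E(Q_{\alpha\beta})\le\Delta\big(\|F\|^2+\|F'\|^2\big)+2\|\mathbf QF\|\,\|F'\| . \tag{4.2}$$

**Step 2: comparison with a matrix of signs.** In each replica, give every Majorana an independent uniform sign. For a string $\Gamma$, let $z_a(\Gamma)$ be the product of its signs in replica $a$. Define

$$u_a=(z_a(A_\alpha))_\alpha,\qquad v_a=(z_a(B_\beta))_\beta,\qquad Y=\sum_{a=1}^kv_au_a^{\mathsf T}.$$

Let $\Lambda$ satisfy $1\le\Lambda\le n^C$ and $\mathbb E\|Y\|^{2m}\le\Lambda^{2m}$. We claim that

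$$\|\mathbf QF\|\le2\Lambda\|F\|+{\rm negl}. \tag{4.3}$$

Put $M=(\mathbf Q^\dagger\mathbf Q)^m$, and expand a diagonal block $M_{\alpha\alpha}$ in matrix indices and replica indices. There are at most $(k\Delta)^{2m}$ terms. Each is a phase times a tensor product of strings on at most $2m$ replicas.

All these strings have degree less than $n$. So a term is a multiple of the identity exactly when every Majorana occurs an even number of times in every replica. The number of such terms is therefore

$$\mathbb E\big[(Y^{\mathsf T}Y)^m\big]_{\alpha\alpha}\le\Lambda^{2m}.$$

By genericity, the other terms contribute at most $(k\Delta)^{2m}e^{-L^4}\le1$ to the expectation in $\rho$. Thus ${\rm tr}\,\rho M_{\alpha\alpha}\le2\Lambda^{2m}$. The same bound holds for $A_\alpha^{(a)}M_{\alpha\alpha}A_\alpha^{(a)}$, because this conjugation only changes the signs of the terms.

The column $F$ is a sum of $2k\Delta$ columns, each with a single nonzero entry $A^{(a)}_\alpha f$ or $-fA_\alpha^{(a)}$. The quadratic form of $M$ on each of them is one of the two expectations just bounded. Hence

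$$\langle F,MF\rangle\le2(2k\Delta)^2\Lambda^{2m}.$$

Apply the inequality $x\le(2\Lambda)^2+(2\Lambda)^{2-2m}x^m$, valid for $x\ge0$, to $\mathbf Q^\dagger\mathbf Q$. We obtain

$$\|\mathbf QF\|^2\le4\Lambda^2\|F\|^2+8\Lambda^2(2k\Delta)^2\,4^{-m}.$$

The last term is negligible, which proves (4.3).

Insert (4.3) into (4.2), divide by $\Delta^2$, and average over a random relabelling. The result is

$$\mathcal E_{2(d-j)}\le(2+4\Lambda/\Delta)\,\mathcal E_d+{\rm negl}. \tag{4.4}$$

**Step 3: the norm of $Y$.** The matrices $v_au_a^{\mathsf T}$ are independent and centred, and they have norm $\Delta$. Moreover $\mathbb E\,u_au_a^{\mathsf T}=\mathbb E\,v_av_a^{\mathsf T}=1$. The rectangular matrix Bernstein inequality [19, Theorem 1.6] gives

$$\Pr(\|Y\|\ge x)\le2\Delta\exp\Big(-\frac{x^2/2}{k\Delta+\Delta x/3}\Big).$$

Since $m\ge\log(2\Delta)$, integrating this tail allows $\Lambda=C(\sqrt{mk\Delta}+m\Delta)$. As $\Delta\asymp n^r$, (4.4) gives the first value of $\Theta$.

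For the second value, note that $\|Y\|$ is at most the mean of the norms of the two Gram matrices $(u_a\cdot u_b)$ and $(v_a\cdot v_b)$. Their diagonal entries equal $\Delta$. Up to a sign, each off-diagonal entry is a product of $r$ independent sums of $h$ signs. By Khintchine's inequality, its $2m$-th moment is at most $(2mh)^{rm}$. So we may take

$$\Lambda=\Delta+k^2(2mh)^{r/2}.$$

For $r=8q$ we have $k^2\le n^{4q-4}\le(h/2m)^{4q}$. Hence $\Lambda\le2\Delta$, and (4.4) gives $\Theta=10$. $\square$

### 4.2 Proof of the upper bound

Take $w$ odd with $L^2\le w\le L^2+2$, and take $d_*=16q+1$. Let $\rho$ be generic. We apply Lemma 7 with $j=1$ along the degrees

$$d_0=q,\qquad d_{i+1}=2d_i-2,\qquad\text{so that}\quad d_i=2^i(q-2)+2 .$$

* From $d_0$ to $d_1$, use $r=q-1$. The cost is $CL^2(1+\sqrt y)$.
* From $d_1$ to $d_4$, use $r=2q-3$. Since $k\le n^{2q-3}$, each of the three steps costs $CL^2$.
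* Since $d_4-1\ge8q$, every later step can use $r=8q$ and costs $10$. Stop at the first $d_i>w$.
* Let $d\equiv2\pmod4$ with $d_*\le d\le2w$. One more step reaches $d$, with the odd overlap $j=d_i-d/2$ and with $r=8q$.

There are at most $1+\log_2w$ steps of cost $10$, and together they cost at most $10w^4$. So every degree $d$ that appears in Lemma 4 satisfies

$$\mathcal E_d\le CL^{16}(1+\sqrt y)\,\mathcal E_q+{\rm negl}.$$

Genericity also gives ${\rm tr}\,\rho\,\Pi^{ab}\le2^{1-w}+e^{-L^4}$, so $\delta$ is negligible. By Lemma 4, every generic state satisfies

$$\chi(\rho)\le CL^{18}(1+\sqrt y)\,n\,\mathcal E_q(\rho)+{\rm negl}. \tag{4.5}$$

By Lemma 6, this applies to $\rho_t$ for all $t\ge L^{43}$. Lemma 3 then shows that $\chi(\rho_t)$ is negligible at

$$t_*=L^{43}+L^{20}(1+\sqrt y).$$

This holds uniformly over initial states of full rank, which are dense. Pinsker's inequality gives $\|\Phi_{t_*}-\Phi_{\rm Haar}\|_\diamond\le1/2$.

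The Haar twirl absorbs every unitary evolution, on either side. So the differences $\Phi-\Phi_{\rm Haar}$ multiply over consecutive time intervals, and

$$t_k(\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil\,t_* .$$

This proves Theorem 1(b) for fermions. Only Lemma 3 used the equation of motion, so the proof also covers an additional $H_0(t)$. $\square$

## 5 Spin clusters and circuit complexity

### 5.1 Spin clusters

For spins, a random relabelling is a uniform permutation of the qubits followed by independent uniform single-qubit Clifford conjugations. Equation (2.1) still holds, and section 2 is unchanged. The upper bound needs four replacements.

**Tags.** A register consists of $w$ qubits, with $w$ odd, and $\mathcal Z$ is defined as before. Let $\mathcal M$ consist of $Z_1$, $X_1\cdots X_w$, and all $X_i,Z_i$ outside the register. Then $|\mathcal M|\le2n$ and property 1 holds. Every $Z\Gamma$ has odd weight at most $w$, with the same bound on the fraction of small weights. So Lemma 4 holds with the maximum taken over odd $d\in[d_*,w]$.

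**Crude comparison.** Let a string of weight $q$ overlap another string on $j$ sites, and let their letters differ on exactly one of these sites. Conjugation changes the weight of the other string by $q+1-2j$. The choices $j=q/2$ and $j=q$ change it by $+1$ and by $1-q$. So weight $d$ is reached from weight $q$ in $d$ conjugations. Lemma 5 follows for all $1\le d\le n/2$, and Lemma 6 follows with it.

**Commutator families.** Allow any $d\le L^3$ and any $j\ge1$. On one site of the core, $A_\alpha$ carries $X$ and $B_\beta$ carries $Y$. All their other letters are $Z$. Then $Q_{\alpha\beta}$ has weight $2(d-j)+1$. In Step 2, give independent signs to $X_i$ and $Z_i$, and give their product to $Y_i$. The proof of Lemma 7 then bounds $\mathcal E_{2(d-j)+1}$, with the same values of $\Theta$.

**Chain of degrees.** Now $d_{i+1}=2d_i-1$, so $d_i=2^i(q-1)+1$. The first step uses $r=q-1$. The next three use $r=2q-2$, which allows $k\le n^{2q-2}$. Again $d_4-1\ge8q$. The last step reaches each odd $d\in[d_*,w]$, with $j=d_i-(d-1)/2$.

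This gives (4.5) and completes the proof of Theorem 1 for spins. $\square$

### 5.2 Quadratic lower bound on complexity

Fix $A>0$, and let the gate set be any set of at most $n^A$ unitaries on $\mathcal H$. Let $\mathcal C(U)$ be the least number of gates whose product $V$ satisfies $|{\rm tr}\,V^\dagger U|^2\ge\frac34N^2$.

**Corollary 8.** *In either model, let $n$ be large in terms of $q$ and $A$, and let $(\log n)^{46}\le t\le\sqrt{k_{\max}/D}$. With probability at least $1-2/n$,*

$$\mathcal C(U_t)\ge\frac{Kt^2}{(\log n)^{93}} .$$

*Proof.* Put $k=\lfloor Dt^2/(4L^{90})\rfloor$. By Theorem 1(b), $U_t$ is a $k$-design with error $1/n$.

For a circuit $V$, consider the subspace of $(\mathcal H\otimes\mathcal H)^{\otimes k}$ in which at least $k/2$ replicas are in the state $(V\otimes1)\Omega$. Its dimension is at most $2^kN^k$. Let $P$ project onto the span of these subspaces over all circuits with at most $kn/L^2$ gates. Then ${\rm rank}\,P\le e^{O(kn/L)}N^k$.

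If $\mathcal C(U_t)\le kn/L^2$, Hoeffding's inequality gives $\langle\Psi|P|\Psi\rangle\ge1/2$. For Haar unitaries, (3.2) shows that $\mathbb E|\Psi\rangle\langle\Psi|$ has norm at most $2\,k!/N^{2k}$. So its expectation of $P$ is at most $e^{-kn/4}$. The design property now gives

$$\tfrac12\Pr\big(\mathcal C(U_t)\le kn/L^2\big)\le\frac1{2n}+e^{-kn/4}.$$

Finally, $kn/L^2\ge Kt^2/L^{93}$. $\square$

## 6 Conclusion

For fixed interaction order and $k\le k_{\max}$, the diamond-norm design time of the two Brownian models is $1+\sqrt{k/D}$, up to logarithms. Two features set this scale: the number of couplings per site, and the $1/\omega^2$ tail of the two-point function. The low-lying replica spectrum, from which the linear estimates were derived, does not reveal it.

Several questions remain.

1. *Larger design orders.* For $k>k_{\max}$ we have no upper bound that matches Theorem 1(a). The scale $k_{\max}$ is the number of first commutators per site. Beyond it, the second use of Lemma 7 also costs a power of $n$. We do not know how far the square-root law persists.
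2. *Logarithms.* The lower bound has no logarithmic loss. Is the design time of order $\log n+\sqrt{k/D}$ in the range studied here?
3. *Stronger notions of design.* Our upper bound concerns parallel forward queries. Adaptive queries, inverse queries and relative error may have different exponents.
4. *Growing interaction order.* A version uniform in $q$ would connect the few-body models to double-scaled SYK and to the BGUE.
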